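\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\L}{\mathrm{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Efficient prediction of future statistics\\ in location families of Student type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent variables from a location family and predict a real statistic of these and of $m$ future variables. We consider a class of analytic densities, indexed by $\nu>0$, which contains Student's law with $\nu$ degrees of freedom and the logistic and hyperbolic secant laws. It is proved that some statistic has a nontrivial efficient predictor with error in $\L^r$, $1\leqslant r<\infty$, if and only if $m((\nu-1)/2+1/r)>1$. For $r=2$ the condition is $m\nu>2$. When it fails, the Cram\'er-Rao inequality for unbiased predictors, averaged over the parameter with a normal weight, holds with a remainder. If the total mean squared error is at most $\kappa$ times the bound, the relative remainder is $\exp(-C\kappa^{1/(2-m\nu)})$ for $m\nu<2$ and $\exp(-e^{C\kappa})$ for $m\nu=2$, where $C$ depends on the density, $n$ and $m$. Examples show that, for large $\kappa$, only $C$ can be improved. It is also proved that a non-normal location family with a normal convolution factor has no nontrivial efficient predictor with integrable error, whatever $m$.
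\end{abstract}

\section{Introduction}

In a prediction problem, a statistic $p(X)$ of the observations is used in place of an unobserved variable $Y$, the law of $(X,Y)$ depending on an unknown real parameter $\theta$. With $g(X,\theta)=\E_\theta[Y|X]$, the total mean squared error is
\begin{equation}\label{decomp}
V(\theta)=\E_\theta(p(X)-Y)^2=R(\theta)+\E_\theta(Y-g(X,\theta))^2,
\end{equation}
where $R(\theta)=\E_\theta(p(X)-g(X,\theta))^2$ is the quadratic error of prediction. For unbiased predictors, the Cram\'er-Rao inequality states that
\begin{equation}\label{CR}
R(\theta)\geqslant \frac{G(\theta)^2}{I(\theta)},\qquad G(\theta)=\E_\theta\,\partial_\theta g(X,\theta),
\end{equation}
where $I$ is the Fisher information of $X$. Equality holds when $p-g$ is a multiple of the score $\dot L_\theta$, and the predictor is then called \emph{efficient}.

Versions of (\ref{CR}) appear in \citet{yatracos}, \citet{nayak} and \citet{bosq}. It is proved for $\L^2$-differentiable families by \citet{miyata}, who requires $\E_\theta Y^2<\infty$, and by \citet{onzona}, whose assumptions involve $g$ only. An asymptotic theory is given in \citet{onzonb}. In estimation, attainment of the bound forces the family to be exponential (\citealp{wijsman,fabian,muller}). Among location families, this leaves only the normal and log-gamma laws (\citealp{ferguson}). In prediction, under regularity conditions, attainment forces the extended exponential form
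\begin{equation}\label{ext}
\frac{d\mathrm P_\theta}{d\mathrm P_{\theta_0}}(x)=\exp\{A(\theta)p(x)-B(x,\theta)\},\qquad \partial_\theta B=A'(\theta)\,g,
\end{equation}
see \citet{bosq} and \citet{onzon11,onzona}.

If $g$ is unrestricted, (\ref{CR}) cannot be strengthened and (\ref{ext}) says nothing about the model. Indeed, in any sufficiently regular family, $p=0$ is an efficient predictor of $g=-\dot L_\theta$. We ask how far both results can be improved when the target is something that will later be observed,
\[
Y=h(X_1,\ldots,X_{n+m}),\qquad X=(X_1,\ldots,X_n),
\]
where the $X_i$ are independent with density $f(\cdot-\theta)$ and $h$ is an arbitrary function not involving $\theta$. We call $m$ the \emph{horizon}. The choice $Y=T(X_{n+1})$ gives back estimation. We answer the question for densities whose nearest complex singularities are those of $(1+u^2)^{-(\nu+1)/2}$, as made precise in Assumption~\ref{ass}.

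Section~\ref{sec2} shows that for $m\nu\leqslant2$ the last term of (\ref{decomp}), which plays no part in (\ref{CR}), governs how closely the bound can be approached. The result is simplest to state when $R$, $G$ and $V$ do not depend on $\theta$. For the Cauchy law, take the infimum of $RI/G^2-1$ over all such targets and unbiased predictors with $0<V\leqslant\kappa G^2/I$. For fixed $n$ and large $\kappa$ it is
\[
e^{-\Theta(\kappa)}\ \text{ if } m=1,\qquad e^{-e^{\Theta(\kappa)}}\ \text{ if } m=2,\qquad 0\ \text{ if } m\geqslant3,
\]
where $\Theta(\kappa)$ lies between two positive multiples of $\kappa$. The lower bound needs no invariance once it is averaged over $\theta$. Unlike bounds of the type of \citet{barankin}, which concern a given quantity, it is uniform over all targets.

Section~\ref{sec3} determines when the bound can be attained nontrivially. Under the assumptions of \citet{onzona}, two future observations always suffice in our class. With the square integrability required by \citet{miyata}, exactly $\lfloor2/\nu\rfloor+1$ are needed. The section ends with families for which no finite horizon suffices. To our knowledge, neither the remainder nor these thresholds have appeared before.

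The lower bounds continue the prediction error to complex values of $\theta$, in the tradition of \citet{linnik}, and compare its growth with the poles of the score. The examples use a reproducing formula in the manner of \citet{calderon}. Two Fourier lemmas and two classical theorems are placed in the Appendices.

\section{A remainder in the Cram\'er-Rao inequality for prediction}\label{sec2}

Fix $n,m\geqslant1$ and write $X^+=(X_{n+1},\ldots,X_{n+m})$. A \emph{pair} consists of real statistics $p(X)$ and $Y=h(X,X^+)$ whose error $K(X,X^+)=p(X)-Y$ is integrable for every $\theta\in\R$. It is \emph{unbiased} if $\E_\theta K=0$ for every $\theta$. We set
\[
D_\theta(x)=p(x)-g(x,\theta)=\int_{\R^m}K(x,y)\prod_{j=1}^m f(y_j-\theta)\,dy,
\qquad \dot L_\theta(x)=\sum_{i=1}^n s(x_i-\theta),
\]
where $s=-f'/f$. The information $I=n\int s^2f$ is constant. We write $\hat f(t)=\int e^{-itu}f(u)\,du$, and $\varphi$ for the standard normal density. The letters $C,c$ denote positive constants which may change from line to line. They depend only on $f,n,m$ and on the exponents in use.

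\begin{assumption}\label{ass}
There is $\nu>0$ such that, with $\alpha=(\nu+1)/2$, the density is $f(u)=(1+u^2)^{-\alpha}e^{\psi(u)}$ and the following conditions hold.
\begin{enumerate}
\item The real function $\psi$ extends holomorphically to a strip $|\Im z|<b$, with $b>1$, on which $\psi'$ is bounded.
\item $\hat f$ has no real zero.
\end{enumerate}
\end{assumption}

\begin{remark}
A constant $\psi$ gives Student's law with $\nu$ degrees of freedom, up to scale. Here $\hat f>0$, since $f$ is a scale mixture of centred normal densities. The assumption also holds for $f(u)\propto\cosh(\pi u/2)^{-\alpha}$, with $b=2$ and $\hat f(t)\propto|\Gamma(\alpha/2+it/\pi)|^2$. This includes the hyperbolic secant law ($\nu=1$) and the logistic law ($\nu=3$). Condition~2 is not used in the lower bounds.
\end{remark}

Assumption~\ref{ass} is in force until Theorem~\ref{gauss}. It gives
\begin{equation}\label{score}
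s(z)=\frac{\alpha}{z-i}+\frac{\alpha}{z+i}-\psi'(z).
\end{equation}
Thus $s$ and $s'$ are bounded on $\R$, and
\begin{equation}\label{harnack}
f(u+a)\leqslant e^{C|a|}f(u),\qquad u,a\in\R.
\end{equation}
It follows that $f$ is bounded, tends to $0$ at infinity, and satisfies $f(u)\geqslant ce^{-C|u|}$. It also follows that an absolute moment which is finite for one $\theta$ is finite for all. We denote by $\|\cdot\|_\tau$ the norm of $\L^\tau(f\,du)$ or of its $m$-fold product. For $\lambda\geqslant1$ let
\[
q_\lambda(u)=1+(\lambda^{-1}+|u|)^{-\alpha}.
\]
Since $f$ is bounded, integration gives
\begin{equation}\label{qnorm}
\|q_\lambda\|_\tau\leqslant C\lambda^{\alpha-1/\tau}\qquad\text{if } 1\leqslant\tau\leqslant\infty \text{ and }\alpha\tau>1.
\end{equation}

\begin{lemma}\label{lemD}
Consider a pair. For almost every $x$, the function $z\mapsto D_z(x)$ is holomorphic in $|\Im z|<1$. For $\lambda\geqslant1$, $a\in\R$ and $|v|\leqslant1-1/\lambda$, it satisfies
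\begin{equation}\label{growth}
|D_{x_1+a+iv}(x)|\leqslant Ce^{C|a|}(1+\lambda|a|)^{m\alpha}H_\lambda(x),
\end{equation}
where $H_\lambda(x)=\int|K(x,y)|\prod_j(q_\lambda f)(y_j-x_1)\,dy$. If the pair is unbiased and $M=G/I$, then
\begin{equation}\label{gap}
G(\theta)=\E_\theta D_\theta\dot L_\theta,\qquad
R(\theta)-\frac{G(\theta)^2}{I}=\E_\theta\big(D_\theta-M(\theta)\dot L_\theta\big)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $z=u+iv$ with $|v|\leqslant 1-1/\lambda$. One of $|z-i|$, $|z+i|$ is at least $(1+u^2)^{1/2}$, and the other is at least $(\lambda^{-1}+|u|)/\sqrt2$. Since $\psi'$ is bounded, we get $|f(z)|\leqslant Cq_\lambda(u)f(u)$. Moreover $q_\lambda(u+a)\leqslant(1+\lambda|a|)^\alpha q_\lambda(u)$. With (\ref{harnack}), this yields
\[
|f(u+a+iv)|\leqslant Ce^{C|a|}(1+\lambda|a|)^\alpha q_\lambda(u)f(u).
\]
Holomorphy and (\ref{growth}) follow for every $x$ such that $\|K(x,\cdot)\|_1<\infty$.

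By (\ref{harnack}) and the boundedness of $s$, we may differentiate $\E_\theta K=0$ under the integral sign. This gives $\E_\theta D_\theta\dot L_\theta+\E_\theta\partial_\theta D_\theta=0$, which is the first identity in (\ref{gap}). The second follows by expanding the square.
\end{proof}

We fix a smooth $\rho\geqslant0$ supported in $[1,2]$ with $\int\rho=1$, and put
\[
\eta(z)=\int\rho(t)e^{itz}\,dt .
\]
This entire function satisfies $|\eta(z)|\leqslant e^{2|\Im z|}$, and $|\eta(z)|\leqslant e^{-\Im z}$ if $\Im z\geqslant0$. On each horizontal strip it decreases faster than any power of $|\Re z|$.

We write $\av{F}=\int F(\theta)\varphi(\theta)\,d\theta$. For $\gamma>0$ and $\kappa\geqslant1$ we define
\[
\varepsilon_\gamma(\kappa)=
\begin{cases}
\exp\big(-\gamma\kappa^{1/(2-m\nu)}\big)&\text{if } m\nu<2,\\
\exp\big(-e^{\gamma\kappa}\big)&\text{if } m\nu=2.
\end{cases}
\]

\begin{theorem}\label{lower}
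Suppose Assumption~\ref{ass} holds and $m\nu\leqslant2$. There is $C=C(f,n,m)$ such that, for every $\kappa\geqslant1$ and every unbiased pair with $\av V\leqslant\kappa\av G^2/I$,
\[
\av R\ \geqslant\ \frac{\av{G^2}}{I}+\varepsilon_C(\kappa)\,\frac{\av G^2}{I}.
\]
\end{theorem}

\begin{proof}
We may assume $\av G\neq0$ and rescale the pair so that $\av M=1$. Then $\av V\leqslant\kappa I$, and (\ref{harnack}) gives $V(0)\leqslant C\kappa$. Let $\epsilon^2=\av{R-G^2/I}$. We must bound $\epsilon$ from below.

\emph{Reduction to one variable.} Let $\omega(x)=\prod_{i=2}^n\varphi(x_i-x_1)$, with $\omega=1$ if $n=1$. Define
\[
\Phi(z)=\int_{\R^n}D_{x_1-z}(x)\,\varphi(x_1-z)\,\omega(x)\,dx,\qquad
\sigma(z)=s(z)+(n-1)\int s(t)\varphi(t-z)\,dt .
\]
Since $\av M=1$, replacing $D_\theta$ by $M(\theta)\dot L_\theta$ in the integral $\Phi(u)$ gives $\sigma(u)$ for real $u$. The lower bound on $f$ gives $\varphi(x_1-\theta)\omega(x)\leqslant C\prod_if(x_i-\theta)$. Substituting $\theta=x_1-u$ and using (\ref{gap}), we obtain
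\begin{equation}\label{close}
\int|\Phi(u)-\sigma(u)|\varphi(u)\,du
\leqslant C\int\E_\theta|D_\theta-M(\theta)\dot L_\theta|\,\varphi(\theta)\,d\theta\leqslant C\epsilon .
\end{equation}

\emph{Growth of $\Phi$.} Let $W(x)=e^{-x_1^2/5}\omega(x)$ and, for $u\in\R^m$,
\[
\tilde K(u)=\int|K(x,x_1+u_1,\ldots,x_1+u_m)|\,W(x)\,dx .
\]
By (\ref{harnack}), $W(x)\prod_jf(y_j-x_1)\leqslant C\prod_if(x_i)\prod_jf(y_j)$. The Cauchy-Schwarz inequality therefore gives $\|\tilde K\|_2^2\leqslant CV(0)\leqslant C\kappa$. Put
\[
J_\lambda=\int H_\lambda W\,dx=\int\tilde K\,q_\lambda^{\otimes m}f^{\otimes m}\,du .
\]
For any constant $C$, the function $e^{C|a|}\varphi(a)\varphi(x_1-a)$ is bounded by a multiple of $e^{-x_1^2/5}$. Hence (\ref{growth}) shows that $\Phi$ is holomorphic in $|\Im z|<1$, and that
\begin{equation}\label{Phigrowth}
|(\Phi\varphi)(a+iv)|\leqslant C(1+\lambda|a|)^{m\alpha}J_\lambda,\qquad |v|\leqslant1-1/\lambda .
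\end{equation}

\emph{Detection of the pole.} Consider the functional
\[
T_\lambda F=\int_\R F(u)\,\varphi(u)\,\eta(\lambda(u-i))\,du .
\]
By (\ref{close}), $|T_\lambda\Phi-T_\lambda\sigma|\leqslant Ce^{2\lambda}\epsilon$. In $T_\lambda\Phi$ we move the contour to $\Im z=1-1/\lambda$. Then (\ref{Phigrowth}) gives
\[
|T_\lambda\Phi|\leqslant CJ_\lambda\int(1+\lambda|a|)^{m\alpha}|\eta(\lambda a-i)|\,da\leqslant CJ_\lambda/\lambda .
\]
The function $\sigma-s$ is entire and bounded on horizontal strips. In $T_\lambda\sigma$ we move the contour to $\Im z=b'$, for a fixed $b'\in(1,b)$. By (\ref{score}) we cross one pole, and
\[
T_\lambda\sigma=2\pi i\alpha\varphi(i)+O(e^{-(b'-1)\lambda}).
\]
Thus there are constants $c_0>0$ and $\lambda_0\geqslant1$ such that
\begin{equation}\label{key}
2c_0\leqslant Ce^{2\lambda}\epsilon+CJ_\lambda/\lambda,\qquad\lambda\geqslant\lambda_0 .
\end{equation}

\emph{The case $m\nu<2$.} By (\ref{qnorm}), $J_\lambda\leqslant\|\tilde K\|_2\|q_\lambda\|_2^m\leqslant C\sqrt\kappa\,\lambda^{m\nu/2}$. Take $\lambda=C_1\kappa^{1/(2-m\nu)}$, with $C_1\geqslant\lambda_0$ so large that the last term of (\ref{key}) is at most $c_0$. Then $\epsilon\geqslant ce^{-2\lambda}$. This proves the claim, since $\kappa\geqslant1$ allows the factor $c$ to be absorbed in the exponent.

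\emph{The case $m\nu=2$.} Here we combine all scales. Fix $0<\delta<\min(\nu,1)/2$. H\"older's inequality, with reciprocal exponents $1/2\pm\delta$, and (\ref{qnorm}) give
\[
\int q_\lambda q_\mu f\leqslant C(\lambda\mu)^{\nu/2}(\mu/\lambda)^\delta .
\]
Hence, for $\Lambda=\lambda_0e^\ell$ with $\ell>0$,
\[
\Big\|\int_{\lambda_0}^\Lambda q_\lambda^{\otimes m}\frac{d\lambda}{\lambda^2}\Big\|_2^2
\leqslant C\int_{\lambda_0}^\Lambda\int_{\lambda_0}^\lambda\Big(\frac\mu\lambda\Big)^{m\delta}\frac{d\mu}\mu\frac{d\lambda}\lambda\leqslant C\ell .
\]
Averaging (\ref{key}) over $[\lambda_0,\Lambda]$ with respect to $d\lambda/\lambda$, we find
\[
2c_0\leqslant Ce^{2\Lambda}\epsilon+C\sqrt{\kappa/\ell}.
\]
With $\ell=C_1\kappa$ and $C_1$ large, we get $\epsilon\geqslant c\exp(-2\lambda_0e^{C_1\kappa})$, which proves the claim.
\end{proof}

\begin{remark}
The averaging cannot be omitted. The sample mean of the $s(X_i-\theta_0)$ is an unbiased predictor of $s(X_{n+1}-\theta_0)$, and it is efficient at the point $\theta_0$. By translation, the normal weight may be centred anywhere.
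\end{remark}

The examples rest on estimating the score function from the future observations. For $1\leqslant r<\infty$ let
\[
\beta_r=m\Big(\alpha-1+\frac1r\Big)=m\Big(\frac{\nu-1}{2}+\frac1r\Big),
\]
so that $\beta_2=m\nu/2$. Let $U=(X_1-X_{n+j})_{1\leqslant j\leqslant m}$. Its law does not depend on $\theta$.

\begin{proposition}\label{constr}
For every sufficiently large $\Lambda$ there is a bounded real function $k_\Lambda$ on $\R^m$ such that
\[
s_\Lambda(u)=\int k_\Lambda(u-y_1,\ldots,u-y_m)\prod_jf(y_j)\,dy
\]
satisfies $\sup_\R|s_\Lambda-s|\leqslant Ce^{-\Lambda}$, and
\[
\E\,k_\Lambda(U)^2\leqslant
\begin{cases}C\Lambda^{2-m\nu}&\text{if } m\nu<2,\\ C\log\Lambda&\text{if } m\nu=2.\end{cases}
\]
If $\beta_r>1$, there is a real function $k_\infty$ with $\E|k_\infty(U)|^r<\infty$ for which the same integral equals $s(u)$ for all $u$.
\end{proposition}

\begin{proof}
Take $Z$, $\delta$ and $t_0$ from Lemma~\ref{fourier}. For $\lambda\geqslant t_0$ let
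\[
\phi_\lambda(u)=\int\rho(t)\frac{e^{i\lambda tu}}{Z(\lambda t)}\,dt .
\]
Each derivative in $t$ of $\rho(t)/Z(\lambda t)$ is $O(\lambda^{1-\alpha})$. Integration by parts therefore gives, for every $N$ and all $u\in\R^m$,
\begin{equation}\label{phibound}
\prod_{j=1}^m|\phi_\lambda(u_j)|\leqslant C\lambda^{m(1-\alpha)}(1+\lambda|u|)^{-N}.
\end{equation}
The convolution $\phi_\lambda*f$ is the restriction to $\R$ of the entire function
\[
\eta_\lambda(z)=\int\rho(t)\,e^{i\lambda t(z+i)}\,\frac{e^{\lambda t}\hat f(\lambda t)}{Z(\lambda t)}\,dt .
\]
The fraction is $1+O(e^{-\delta\lambda/2})$, so $|\eta_\lambda|\leqslant Ce^{-\lambda}$ on $\R$. Let $\delta'=\delta/(8m)$. On the half-plane $\Im z>-1-\delta'$ we have $|e^{i\lambda t(z+i)}|\leqslant e^{2\delta'\lambda}$, and hence
\[
|\eta_\lambda(z)^m-\eta(\lambda(z+i))^m|\leqslant Ce^{(2m\delta'-\delta/2)\lambda}=Ce^{-\delta\lambda/4}.
\]
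On the other hand, for $\Im z>0$,
\[
\int_0^\infty\eta(\lambda z)^m\,d\lambda=\frac{ic_m}{z},\qquad c_m=\int\rho^{*m}(t)\frac{dt}t>0 .
\]
It follows that, for real $u$,
\[
\int_{t_0}^\infty\eta_\lambda(u)^m\,d\lambda=\frac{ic_m}{u+i}+\Omega(u),
\]
where $\Omega$ is bounded and holomorphic on $\Im z>-1-\delta'$. Taking imaginary parts and using (\ref{score}), we get
\[
s(u)=\frac{2\alpha}{c_m}\Im\int_{t_0}^\infty\eta_\lambda(u)^m\,d\lambda-F(u),\qquad
F(z)=\psi'(z)+\frac{\alpha}{ic_m}\big(\Omega(z)-\overline{\Omega(\bar z)}\big).
\]
The function $F$ is bounded and holomorphic on $|\Im z|<1+\delta'$, and real on $\R$. Lemma~\ref{deconv} provides a bounded real $\chi$ with $\chi*f=F$. We define
\[
k_\Lambda(u_1,\ldots,u_m)=\frac{2\alpha}{c_m}\Im\int_{t_0}^\Lambda\prod_{j=1}^m\phi_\lambda(u_j)\,d\lambda-\chi(u_1).
\]
By Fubini's theorem, $|s_\Lambda-s|\leqslant C\int_\Lambda^\infty e^{-m\lambda}d\lambda\leqslant Ce^{-\Lambda}$.

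By (\ref{phibound}), the norm of $\phi_\lambda^{\otimes m}$ in $\L^r(\R^m,du)$ is at most $C\lambda^{-\beta_r}$. The vector $U$ has a bounded density, so
\[
\big(\E|k_\Lambda(U)|^r\big)^{1/r}\leqslant C+C\int_{t_0}^\Lambda\lambda^{-\beta_r}\,d\lambda .
\]
This gives the bound for $m\nu<2$. If $\beta_r>1$ we may take $\Lambda=\infty$. Fubini's theorem still applies, because $f^{\otimes m}$ is a bounded density, and it gives $s_\infty=s$.

If $m\nu=2$, then $m(1-\alpha)=m/2-1$. In that case (\ref{phibound}) gives
\[
|k_\Lambda(u)|\leqslant C+C\min(\Lambda,1/|u|)^{m/2}.
\]
Hence $\E k_\Lambda(U)^2\leqslant C+C\int_{|u|\leqslant1}\min(\Lambda,1/|u|)^m\,du\leqslant C\log\Lambda$.
\end{proof}

\begin{theorem}\label{upper}
Suppose Assumption~\ref{ass} holds and $m\nu\leqslant2$. There is $c=c(f,n,m)>0$ such that, for every sufficiently large $\kappa$, there is an unbiased pair for which $R$, $V$ and $G\neq0$ are constant and
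\[
V\leqslant\kappa\,\frac{G^2}I,\qquad R\leqslant\frac{G^2}I\big(1+\varepsilon_c(\kappa)\big).
\]
\end{theorem}

\begin{proof}
Let $e_\Lambda=\int s_\Lambda f$. Since $\int sf=0$, we have $e_\Lambda=O(e^{-\Lambda})$. Take
\begin{equation}\label{target}
p=0,\qquad Y=-\sum_{i=1}^n\big(k_\Lambda(X_i-X_{n+1},\ldots,X_i-X_{n+m})-e_\Lambda\big).
\end{equation}
The pair is unbiased and translation invariant, so $R$, $V$ and $G$ are constant. We have $D_\theta=\sum_i(s_\Lambda(X_i-\theta)-e_\Lambda)$, and therefore $|D_\theta-\dot L_\theta|\leqslant Ce^{-\Lambda}$. By (\ref{gap}),
\[
G=I+O(e^{-\Lambda}),\qquad R-G^2/I\leqslant\E_\theta(D_\theta-\dot L_\theta)^2\leqslant Ce^{-2\Lambda}.
\]
Moreover $V\leqslant n^2\E k_\Lambda(U)^2$. By Proposition~\ref{constr}, it suffices to take $\Lambda=-\log\varepsilon_c(\kappa)$ with $c$ small enough.
\end{proof}

\section{Efficient prediction of future statistics}\label{sec3}

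We say that a pair is \emph{efficient at $\theta$} if $D_\theta$ is almost surely a multiple of $\dot L_\theta$. For unbiased pairs this is equality in (\ref{CR}), by (\ref{gap}). A pair is \emph{trivial} if $p(X)=g(X,\theta)$ almost surely for every $\theta$. In that case both sides of (\ref{CR}) vanish.

\begin{theorem}\label{threshold}
Suppose Assumption~\ref{ass} holds. Let $n,m\geqslant1$ and $1\leqslant r<\infty$.
\begin{enumerate}
\item If $m((\nu-1)/2+1/r)>1$, there is an unbiased pair with $\E_\theta|p-Y|^r<\infty$ which is efficient at every $\theta$ and has $G=I$.
\item If $m((\nu-1)/2+1/r)\leqslant1$, every pair with $\E_\theta|p-Y|^r<\infty$ which is efficient at infinitely many points of a bounded interval is trivial.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take (\ref{target}) with $\Lambda=\infty$ and $e_\infty=0$. Then $D_\theta=\dot L_\theta$.

For the second part, let $\theta_1,\theta_2,\ldots$ be distinct points of efficiency in a bounded interval. There are numbers $M_l$ and a set $\mathcal E\subset\R^n$ of full measure on which $\|K(x,\cdot)\|_r<\infty$ and $D_{\theta_l}(x)=M_l\dot L_{\theta_l}(x)$ for all $l$. For $x,x'\in\mathcal E$, the equality
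\begin{equation}\label{cross}
D_z(x')\,\dot L_z(x)=D_z(x)\,\dot L_z(x')
\end{equation}
holds at every $z=\theta_l$. By the identity theorem it holds throughout $|\Im z|<1$.

We claim that $H_\lambda(x)=o(\lambda)$ as $\lambda\to\infty$, for each $x\in\mathcal E$. Since $\beta_1=m\alpha>0$, we may decrease $r$ if necessary and assume $0<\beta_r\leqslant1$. The conjugate exponent $r'$ then satisfies $r'>1$ and $\alpha r'>1$. Choose $\tau\in(1,r')$ with $\alpha\tau>1$. By (\ref{qnorm}),
\[
\|q_\lambda^{\otimes m}\|_{r'}\leqslant C\lambda^{\beta_r}\leqslant C\lambda,\qquad
\|q_\lambda^{\otimes m}\|_1\leqslant\|q_\lambda\|_\tau^m=o(\lambda).
\]
The function $u\mapsto K(x,x_1+u_1,\ldots,x_1+u_m)$ belongs to $\L^r(f^{\otimes m})$ by (\ref{harnack}). It is therefore the sum of a bounded function and a function of arbitrarily small $\L^r$ norm. The claim follows from H\"older's inequality.

Fix $x'\in\mathcal E$. Almost every real $\xi$ differs from all the coordinates of $x'$ and is the first coordinate of some $x\in\mathcal E$. Let $z$ tend to $\xi+i$ nontangentially. This means that $z=\xi+a+i(1-1/\lambda)$ with $\lambda\to\infty$ and $\lambda|a|$ bounded.

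By (\ref{score}), $\dot L_z(x')$ stays bounded. The function $z\mapsto\dot L_z(x)$ has a simple pole at $\xi+i$, because the residues contributed by equal coordinates have the same sign. Thus $\lambda/\dot L_z(x)$ stays bounded. By (\ref{growth}) and the claim, $D_z(x)=o(\lambda)$. Now (\ref{cross}) gives $D_z(x')\to0$.

The holomorphic function $z\mapsto D_z(x')$ therefore has nontangential limit $0$ at almost every point of the line $\Im z=1$. By Theorem~\ref{privalov} it vanishes identically. This holds for all $x'\in\mathcal E$, so the pair is trivial.
\end{proof}

\begin{remark}
The pairs of the first part satisfy Assumption~2.1 and the conditions of Theorem~3.1 of \citet{onzona}. Indeed $p=0$, $\partial_\theta g=\sum_is'(X_i-\theta)$ is bounded, the likelihood ratios are bounded locally in the parameters, and $G=I$ is constant. Taking $r=1$, the least horizon in that framework, for integrable errors, is $1$ if $\nu>1$ and $2$ if $\nu\leqslant1$. With a square integrable error it is $\lfloor2/\nu\rfloor+1$, which can be arbitrarily large. The horizon is set by the complex singularities and not by the tails: it is $3$ for both the Cauchy and the hyperbolic secant laws.
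\end{remark}

\begin{remark}
Two cases have closed forms. For the logistic law, let $Y$ be the number of $X_i$, $i\leqslant n$, that lie below $X_{n+1}$. Then $g=n/2-\dot L_\theta/(2\pi)$, so $n/2$ is an efficient predictor of $Y$. This is the identity behind the optimality of Wilcoxon scores (\citealp{hajek}). For $\nu\leqslant1$, by contrast, Theorem~\ref{threshold} with $r=m$ excludes every nontrivial efficient pair with bounded error, at every horizon.

For the Cauchy law and $m\geqslant2$, let $N_i$ be the number of future observations below $X_i$, and put
\[
Y=2\sum_{i=1}^n\cos(\pi N_i/m)\prod_{j=1}^m|X_{n+j}-X_i|^{-1/m}.
\]
With arguments taken in $[0,\pi]$, Poisson's formula gives $\E_\theta(X_{n+1}-x)^{-1/m}=(\theta-x+i)^{-1/m}$. Hence $g=-\dot L_\theta$. This device of complex geometric means is used for estimation by \citet{akaoka}. Here $Y$ has moments of all orders $r<m$. Theorem~\ref{threshold} shows that no nontrivial efficient pair has an error with a moment of order $m$.
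\end{remark}

We now drop Assumption~\ref{ass}. The last result shows that the least horizon can be infinite.

\begin{theorem}\label{gauss}
Let $f=\varphi*Q$, where $Q$ is any probability measure on $\R$. If $f$ is not normal, then for all $n,m\geqslant1$, every pair which is efficient at infinitely many points of a bounded interval is trivial. If $f$ is normal, the sample mean is a nontrivial efficient predictor of $X_{n+1}$.
\end{theorem}

\begin{proof}
The last statement is immediate, so suppose $f$ is not normal. The function $f$ is entire and $|f(u+iv)|\leqslant e^{v^2/2}f(u)$. For $0\leqslant\theta\leqslant1$ we have $\varphi(u-\theta)\leqslant e^{1/8}\varphi(u)^{1-\theta}\varphi(u-1)^\theta$. Taking products and integrating with respect to $Q^{\otimes m}$, we obtain
\[
\prod_jf(y_j-\theta)\leqslant e^{m/8}\Big(\prod_jf(y_j)+\prod_jf(y_j-1)\Big).
\]
The same holds on each interval between consecutive integers. For almost every $x$, the function $K(x,\cdot)$ is integrable at all integer values of the parameter, and $z\mapsto D_z(x)$ is then entire. As before, (\ref{cross}) holds for $x,x'$ in a set $\mathcal E$ of full measure. It is now an identity between meromorphic functions on $\mathbb C$.

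The order of $f$ is at most $2$. If $f$ had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic polynomial, hence normal. So $f(z_0)=0$ for some $z_0\in\mathbb C$.

Fix $x'\in\mathcal E$. For $x\in\mathcal E$, the point $x_1-z_0$ is a pole of $z\mapsto\dot L_z(x)$, since all the residues of its summands are positive integers. It is a pole of $z\mapsto\dot L_z(x')$ for only countably many values of $x_1$. By (\ref{cross}), $D_{\xi-z_0}(x')=0$ for almost every real $\xi$. Hence $z\mapsto D_z(x')$ vanishes identically.
\end{proof}

\appendix
\section{Fourier transform and deconvolution}

Both lemmas are stated under Assumption~\ref{ass}.

\begin{lemma}\label{fourier}
There are $\delta\in(0,b-1)$, $t_0\geqslant1$, an integrable function $f_1$ and a smooth function $Z$ such that, for $t\geqslant t_0$ and $j\geqslant0$,
\[
e^t\hat f(t)=Z(t)+e^{-\delta t}\hat f_1(t),\qquad
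|Z(t)|\geqslant ct^{\alpha-1},\qquad |Z^{(j)}(t)|\leqslant C_jt^{\alpha-1-j}.
\]
\end{lemma}

\begin{proof}
Fix $0<\delta<\min(1,b-1)$ and put $\zeta=1-iz$. Then $f(z)=\zeta^{-\alpha}w(\zeta)$, where $w(\zeta)=(2-\zeta)^{-\alpha}e^{\psi(i\zeta-i)}$ is holomorphic and zero-free for $1-b<\Re\zeta<2$. Thus
\[
e^t\hat f(t)=\frac1i\int_{1-i\infty}^{1+i\infty}e^{t\zeta}\zeta^{-\alpha}w(\zeta)\,d\zeta .
\]
We move the contour to $\Re\zeta=-\delta$, keeping a loop $\mathcal H$ around the cut $[-\delta,0]$. This is legitimate because $|f(u+iv)|\leqslant Cf(u)$ for $|u|\geqslant1$ and $|v|\leqslant1+\delta$. The line contributes $e^{-\delta t}\hat f_1(t)$, where $f_1(u)=f(u-i-i\delta)$ for $u\neq0$, and $|f_1|\leqslant Cf$.

Let $Z(t)$ be the contribution of $\mathcal H$. Differentiating $j$ times multiplies its integrand by $\zeta^j$. For $t>1/\delta$, we may take for $\mathcal H$ the two sides of $[-\delta,-1/t]$ joined by the circle $|\zeta|=1/t$. This gives the upper bounds. Rescaling $\zeta$ by $t$, dominated convergence and Hankel's formula give
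\[
t^{1-\alpha}Z(t)\longrightarrow2\pi w(0)/\Gamma(\alpha)\neq0,
\]
which is the lower bound.
\end{proof}

\begin{lemma}\label{deconv}
Let $F$ be bounded and holomorphic on $|\Im z|<b'$ for some $b'>1$, and real on $\R$. Then $F=\chi*f$ on $\R$ for some bounded real function $\chi$.
\end{lemma}

\begin{proof}
Fix $1<b''<b'$. Poisson's formula for the strip gives $F=\Pi*\Re F(\cdot+ib'')$, where $\hat\Pi(t)=1/\cosh(b''t)$. Let $\mathcal A$ be the Banach algebra of Fourier transforms of integrable functions. It suffices to prove that $\hat\Pi/\hat f\in\mathcal A$.

Let $\xi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\xi_T(t)=\xi(t-T)$. By Lemma~\ref{fourier}, for large $T$ the function $a_T=\xi_{T-1}e^{-\delta t}/Z$ is a Schwartz function. Its norm in $\mathcal A$ is at most a constant times the $\L^2(dt)$ norms of $a_T$ and $a_T'$, so it tends to $0$ as $T\to\infty$. Fix $T$ so large that $a_T\hat f_1$ has norm less than $1$. Then
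\[
\frac{\xi_T\hat\Pi}{\hat f}=\frac{\xi_T\,e^t\,\hat\Pi}{Z}\sum_{l\geqslant0}(-a_T\hat f_1)^l
\]
belongs to $\mathcal A$, because the first factor is a Schwartz function. Since $\hat f(-t)=\overline{\hat f(t)}$, the same holds with $\xi_T(-t)$ in place of $\xi_T(t)$. What remains of $\hat\Pi/\hat f$ is a smooth compactly supported function divided by $\hat f$. It belongs to $\mathcal A$ by condition~2 of Assumption~\ref{ass} and Theorem~\ref{wiener}.
\end{proof}

\section{Two classical theorems}

The first is the uniqueness theorem of Luzin and Privalov (\citealp[Chapter~8]{collingwood}). It is usually stated for the disc. It transfers to the strip by a conformal map, which preserves nontangential approach and null sets along the boundary line.

\begin{theorem}\label{privalov}
A function holomorphic in $|\Im z|<1$, with nontangential limit $0$ on a subset of positive measure of the line $\Im z=1$, vanishes identically.
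\end{theorem}

The second is Wiener's lemma (\citealp[Chapter~VIII]{katznelson}).

\begin{theorem}\label{wiener}
If $f$ is integrable and $\hat f$ does not vanish on a compact set, then on that set $1/\hat f$ coincides with the Fourier transform of an integrable function.
\end{theorem}

\end{document}
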